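\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{thm*}{Main result (informal)}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Astar}{A_\star}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\sscov}{\Sigma_\infty}
\newcommand{\sshat}{\widehat{\Sigma}_\infty}

\title{A short proof for regression with hidden linear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

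\begin{document}
\maketitle

\begin{abstract}
Jadbabaie, Mania, Shah and Sra proved that two least squares fits recover the stable linear dynamics driving the coefficients of a time-varying regression. We give a short, elementary proof of their finite sample guarantee. It treats both fits at once, using the covariance formula for products of Gaussians and the inequalities of H\"older and Markov. The estimator and the hypotheses are unchanged, and the resulting bound is slightly stronger.
\end{abstract}

\section{Introduction}

In economic and other sequential data, the relation between a response and its predictors often drifts. A classical model for this drift lets the regression coefficients follow a linear system:
\begin{equation}
\label{eq:model}
\beta_{t+1} = \Astar \beta_t + w_t, \qquad y_t = x_t^\top \beta_t + \epsilon_t .
\end{equation}
Only the features $x_t \in \RR^d$ and the labels $y_t \in \RR$ are seen, and the task is to learn $\Astar$ from one trajectory.

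Jadbabaie, Mania, Shah and Sra \cite{jmss} solved this task for stable $\Astar$ with their covariance method (CM). It estimates $\sscov = \EE \beta_t\beta_t^\top$ and $\Astar\sscov = \EE\beta_{t+1}\beta_t^\top$ by ordinary least squares (OLS) and divides the second estimate by the first. The method takes three lines to state, but its analysis needs a covering argument and two long moment calculations. We replace these with one short lemma, which gives the following form of their guarantee.

\begin{thm*}
Suppose the features and the noise are Gaussian, $\epsilon_t$ has variance $\sigma_\epsilon^2$, and $\|\Astar^j\| \le \tau\gamma^j$ for all $j \ge 0$, where $\gamma < 1$. Once the trajectory length $T$ is large enough, the CM estimate satisfies, with probability at least $1-\delta$,
\[
\|\Ahat - \Astar\|_F \lesssim \frac{1+\|\Astar\|}{\lambda_{\min}(\sscov)}
\sqrt{\frac{d^2}{T\delta}\left(\sigma_\epsilon^4 + \frac{\tau^2}{1-\gamma^2}\, d^2 \|\sscov\|^2\right)} .
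\]
\end{thm*}

Section~\ref{sec:cm} contains the formal statements and checks that they imply those of \cite{jmss}. Section~\ref{sec:meta} proves the lemma. We then discuss earlier work and open questions. Appendices~\ref{app:thm} and~\ref{app:cor} finish the proof by applying the lemma to \eqref{eq:model}. Appendix~\ref{app:rho}, which the main proof does not use, shows that the spectral radius of $\Astar$ can take the place of $\tau$ and $\gamma$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. For a real random variable, $\|X\|_4 = (\EE X^4)^{1/4}$. The whole feature sequence is $\vecx = (x_t)_{t\ge0}$. Throughout, $\delta \in (0,1)$ and $c$ is one fixed universal constant. The value $c = 10^6$ works, and we have not tried to reduce it.

\subsection{What makes the proof short?}

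Like the original proof, ours bounds the noise from above and the design matrix from below. It differs in three ways.

\paragraph{Labels in place of states.}
In \cite{jmss} the two regression residuals are expanded into three and six terms involving $\beta_t$, $w_t$ and $\epsilon_t$. Their correlations are then computed case by case from the state recursion. Given $\vecx$, however, the labels are themselves jointly Gaussian. A single identity therefore gives all the correlations, for both regressions and every lag.

\paragraph{Expectations in place of maxima.}
The original proof bounds these correlations uniformly in time, using Gaussian concentration for $\max_t \|x_t\|$. We average over the features before applying Markov's inequality. This needs only the eighth moment of $\|x_t\|$, and it removes the $\log(2T/\delta)$ term from the result.

\paragraph{Groups in place of a covering.}
The design bound of \cite{jmss} combines a one-sided Bernstein inequality, a fourth moment formula for quadratic forms, a bound on the top eigenvalue, and a net of the sphere. But a group of order $d^4$ samples already estimates the population design matrix to constant accuracy in Frobenius norm, with constant probability. The theorem allows order $\log(1/\delta)$ such groups, and by positivity it is enough that half of them succeed.

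\section{The covariance method and its guarantee}
\label{sec:cm}

\paragraph{Assumptions.}
We work in the setting of \cite[Theorem~1]{jmss}. Thus $\rho(\Astar)<1$, and the variables
\[
x_t \sim \Ncal(0,I_d), \qquad w_t \sim \Ncal(0,\Sigma_w), \qquad \epsilon_t \sim \Ncal(0,\sigma_\epsilon^2), \qquad \beta_0 \sim \Ncal(0,\sscov)
\]
are all independent, where $\sscov$ solves $\sscov = \Astar\sscov\Astar^\top + \Sigma_w$. The variance $\sigma_\epsilon^2$ is known. Fix $\gamma \in (\rho(\Astar),1)$ and put $\tau = \sup_{j\ge0}\|\Astar^j\|\gamma^{-j}$, so that $1 \le \tau < \infty$.

The states form a centered Gaussian sequence, independent of $\vecx$, with $\EE\beta_s\beta_t^\top = \Astar^{s-t}\sscov$ for $s \ge t$. Hence, given $\vecx$, the labels form a centered Gaussian sequence with covariances
\begin{equation}
\label{eq:K}
K_{s,t} = K_{t,s} = x_s^\top \Astar^{s-t}\sscov\, x_t + \sigma_\epsilon^2\,\ind\{s=t\}, \qquad s \ge t .
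\end{equation}

\paragraph{The method.}
CM fits \eqref{eq:K} at lags zero and one:\footnote{These are the estimates analyzed in \cite{jmss}. The restriction to symmetric matrices is made in Appendix~A of that paper. Its display (5) has $x_t$ and $x_{t+1}$ interchanged in the second fit, which would transpose $\Mhat$; we follow its equation (4) and Appendix~B. As there, the second sum uses the observation at time $T$.}
\begin{align*}
\sshat &\in \argmin_{M = M^\top} \sum_{t=0}^{T-1}\left(y_t^2 - \sigma_\epsilon^2 - x_t^\top M x_t\right)^2, \\
\Mhat &\in \argmin_{M} \sum_{t=0}^{T-1}\left(y_{t+1}y_t - x_{t+1}^\top M x_t\right)^2 .
\end{align*}
It returns $\Ahat = \Mhat\sshat^{-1}$.

\begin{theorem}
\label{thm:main}
Under the assumptions above, if $T \ge c\,d^4\log(4/\delta)$, then with probability at least $1-\delta$ both minimizers are unique, and both $\|\sshat-\sscov\|_F$ and $\|\Mhat - \Astar\sscov\|_F$ are at most
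\begin{equation}
\label{eq:r}
r := \sqrt{\frac{c\,d^2}{T\delta}\left[\sigma_\epsilon^4 + \frac{\tau^2}{1-\gamma^2}\,d^2\|\sscov\|^2\right]} .
\end{equation}
\end{theorem}

This contains \cite[Theorem~1]{jmss}. That result assumes $T \ge c\,d^4\log(c\,d^2/\delta)$, which implies our condition. Its bounds have $d^2 + \log^2(2T/\delta)$ in place of $d^2$ inside the bracket, and its bound for $\Mhat$ has $\tau^3$ in place of $\tau^2$. Both are therefore at least $r$.

\begin{corollary}
\label{cor:main}
Under the assumptions above, if $\sscov \succ 0$ and $T$ is large enough that $r \le \lambda_{\min}(\sscov)/2$, then with probability at least $1-\delta$,
\[
\|\Ahat - \Astar\|_F \le \frac{2\,(1+\|\Astar\|)}{\lambda_{\min}(\sscov)}\; r .
\]
\end{corollary}

By the same comparison, this contains \cite[Corollary~1]{jmss}.

\section{A meta-analysis of regression on products of Gaussians}
\label{sec:meta}

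The core of the argument does not involve the dynamics. In this section $\vecx$ is any i.i.d.\ sequence, and $(y_t)_{t\ge0}$ is any sequence that, given $\vecx$, is centered Gaussian. We again write $K_{s,t} = \EE[y_sy_t \mid \vecx]$. Fix a lag $h\in\{0,1\}$ and regressors $\phi_t = f(x_t,x_{t+h}) \in \RR^k$. We estimate $\theta \in \RR^k$ by OLS from the pairs $(\phi_t,z_t)$, $0 \le t < T$, where
\begin{equation}
\label{eq:regression}
z_t = \phi_t^\top\theta + \zeta_t, \qquad \zeta_t = y_{t+h}y_t - K_{t+h,t} .
\end{equation}
We will use Isserlis' formula \cite{isserlis}: centered jointly Gaussian variables satisfy
\begin{equation}
\label{eq:isserlis}
\Cov(g_1g_2,\,g_3g_4) = \EE[g_1g_3]\,\EE[g_2g_4] + \EE[g_1g_4]\,\EE[g_2g_3] .
\end{equation}

\begin{lemma}
\label{lem:meta}
Suppose that for an integer $\mu$ and numbers $\kappa_j$ with $V := \sum_{j\in\ZZ}\kappa_j^2 < \infty$,
\[
\EE\,\phi_t\phi_t^\top \succeq I, \qquad \EE\|\phi_t\|^4 \le \mu, \qquad \|K_{s,t}\|_4 \le \kappa_{s-t} \qquad \text{for all } s,t \ge 0.
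\]
If $T \ge 256\,\mu\log_2(2/\delta)$, then with probability at least $1-\delta$ the OLS estimate $\that$ is unique and
\[
\|\that-\theta\|^2 \le \frac{1024\sqrt{\mu}\,V}{T\delta} .
\]
\end{lemma}

\begin{proof}
The normal equations read $G(\that-\theta) = S$, where $G = \sum_{t<T}\phi_t\phi_t^\top$ and $S = \sum_{t<T}\zeta_t\phi_t$.

\medskip\noindent\emph{The noise.}
Apply \eqref{eq:isserlis} given $\vecx$, then H\"older's inequality with four factors, and then the Cauchy--Schwarz inequality to the sum over $s$:
\begin{align*}
\EE\|S\|^2
&= \sum_{s,t<T}\EE\Big[\phi_s^\top\phi_t\,\big(K_{s+h,t+h}K_{s,t} + K_{s+h,t}K_{s,t+h}\big)\Big] \\
&\le \sqrt{\mu}\sum_{s,t<T}\big(\kappa_{s-t}^2 + \kappa_{s-t+h}\,\kappa_{s-t-h}\big)
\;\le\; 2T\sqrt{\mu}\,V .
\end{align*}
By Markov's inequality, $\|S\|^2 \le 4T\sqrt{\mu}\,V/\delta$ except with probability $\delta/2$.

\medskip\noindent\emph{The design.}
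Let $m = 64\mu$ and $n = \lfloor T/(2m)\rfloor$, so that $n \ge T/(4m) \ge \log_2(2/\delta)$. The vectors $\phi_0,\phi_2,\phi_4,\dots$ are i.i.d. Split the first $mn$ of them into $n$ groups of size $m$, and let $G_i$ be the average of $\phi_t\phi_t^\top$ over group $i$. Variances add and $\|\phi_t\phi_t^\top\|_F = \|\phi_t\|^2$, so
\[
\EE\|G_i - \EE G_i\|_F^2 \le \mu/m = 1/64 .
\]
Call group $i$ bad if $\|G_i - \EE G_i\|_F > 1/2$. Groups are bad independently, each with probability at most $1/16$ by Markov's inequality. A union bound over sets of groups shows that $n/2$ or more are bad with probability at most $2^n\,16^{-n/2} = 2^{-n} \le \delta/2$. Every group has $G_i \succeq 0$, and a group that is not bad has $G_i \succeq I/2$. So, except with probability $\delta/2$,
\[
G \;\succeq\; m\sum_{i=1}^n G_i \;\succeq\; \frac{mn}{4}\,I \;\succeq\; \frac{T}{16}\,I .
\]

When both bounds hold, $G$ is invertible and $\|\that-\theta\|^2 \le (16/T)^2\|S\|^2 \le 1024\sqrt{\mu}\,V/(T\delta)$.
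\end{proof}

\section{Related work}

The estimator and its guarantee are due to Jadbabaie et al.\ \cite{jmss}, who also survey the history of model \eqref{eq:model}. From them we take the plan of handling the dependent noise through its second moment, and the perturbation step behind Corollary~\ref{cor:main}. We know of no other proof of their theorem.

The closest later work is by Sattar, Jedra and Dean \cite{sjd}, who study actuated systems with bilinear observations. They also bound the autocovariances of the noise and apply Chebyshev's inequality. For the design they use blocking, scalar concentration and a covering argument, an approach developed further in the tutorial \cite{tutorial}. Our restriction to even times is the simplest case of such blocking. Dalle and De Castro \cite{dalle} estimate a hidden autoregression from randomly sampled coordinates. They exploit Gaussianity given the sampling pattern, through a conditional Hanson--Wright inequality.

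Both halves of Lemma~\ref{lem:meta} rest on known ideas. The noise step is Bartlett's calculation of the variance of a sample autocovariance \cite{bartlett}, carried out given the features. Recovering autocovariances from a modulated series goes back at least to Parzen \cite{parzen}. The design step is the confidence boosting used in the median of means \cite{ny}, and Mendelson \cite{mendelson} proves far more general lower bounds for quadratic forms on a majority of blocks. Koltchinskii and Mendelson \cite{km} and Oliveira \cite{oliveira} bound the smallest eigenvalue with a better dependence on the dimension. Their proofs use empirical process or PAC-Bayesian tools, which the sample size in Theorem~\ref{thm:main} lets us avoid. Our contribution is to show that the two elementary steps suffice for the full theorem.

\section{Conclusion and open questions}

The guarantee for CM follows from two second moment estimates, one for the noise and one for a group of regressors. The dynamics enter only through the covariances \eqref{eq:K}. Our argument leaves two questions unanswered.
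\begin{itemize}
\item What is the sharp dependence of the error on $d$ and $\delta$? This was asked in \cite{jmss}, and \eqref{eq:r} keeps the same powers of both.
\item Is there an equally short proof for non-Gaussian noise? Appendix~D of \cite{jmss} remarks that its analysis extends beyond the hypotheses of its theorem, to noise with finite fourth moments. Formula \eqref{eq:isserlis} then gains a cumulant term, which we have not treated.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

For $h \in \{0,1\}$ set
\[
\phi_t = x_{t+h}x_t^\top, \qquad \theta = \Astar^h\sscov, \qquad z_t = y_{t+h}y_t - \sigma_\epsilon^2\,\ind\{h=0\} .
\]
Here $\RR^k$ stands for the symmetric $d \times d$ matrices if $h=0$ and for all $d\times d$ matrices if $h=1$, with the Frobenius inner product. Since $\langle\phi_t,M\rangle = x_{t+h}^\top Mx_t$, equation \eqref{eq:K} gives \eqref{eq:regression}, and the two OLS estimates are $\sshat$ and $\Mhat$. We check the three hypotheses of Lemma~\ref{lem:meta}.

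First, $\EE(x_1^\top Mx_0)^2 = \|M\|_F^2$ for every $M$. For symmetric $M$, diagonalizing gives $\EE(x_0^\top Mx_0)^2 \ge \Var(x_0^\top Mx_0) = 2\|M\|_F^2$. So the first hypothesis holds for both lags.

Second, by the Cauchy--Schwarz inequality and convexity, for all $s$ and $t$,
\begin{equation}
\label{eq:moment}
\EE\big[\|x_s\|^4\|x_t\|^4\big] \le \EE\|x_0\|^8 \le d^3\sum_{i=1}^d \EE x_{0,i}^8 = 105\,d^4 =: \mu .
\end{equation}
In particular, $\EE\|\phi_t\|_F^4 \le \mu$.

Third, by \eqref{eq:K} and \eqref{eq:moment} we may take $\kappa_j = \sigma_\epsilon^2\,\ind\{j=0\} + \mu^{1/4}\tau\gamma^{|j|}\|\sscov\|$. Then
\[
V \le 2\sigma_\epsilon^4 + 2\sqrt{\mu}\,\tau^2\|\sscov\|^2\sum_{j\ge0}\gamma^{2j}
\le 21\left[\sigma_\epsilon^4 + \frac{\tau^2}{1-\gamma^2}\,d^2\|\sscov\|^2\right].
\]

Now apply the lemma to each lag with failure probability $\delta/2$. Its condition on $T$ holds because $256\cdot105/\log 2 \le c$. Its bound is at most $r^2$ because $\sqrt{\mu}\le 11d^2$ and $2048\cdot11\cdot21 \le c$. \qed

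\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}

The condition $r \le \lambda_{\min}(\sscov)/2 \le \|\sscov\|/2$ forces $T \ge 4c\,d^4/\delta \ge c\,d^4\log(4/\delta)$, so Theorem~\ref{thm:main} applies. On its event, $\lambda_{\min}(\sshat) \ge \lambda_{\min}(\sscov) - r \ge \lambda_{\min}(\sscov)/2$. The claim follows by taking norms in
\[
\Ahat - \Astar = \Big[(\Mhat - \Astar\sscov) - \Astar(\sshat - \sscov)\Big]\sshat^{-1},
\]
since the bracket has Frobenius norm at most $(1+\|\Astar\|)\,r$. \qed

\section{An extension: only the spectral radius matters}
\label{app:rho}

The informal statement in the introduction of \cite{jmss} is phrased in terms of $\rho = \rho(\Astar)$, while the formal results there involve $\tau$ and $\gamma$. A different choice of $\kappa_j$ justifies the dependence on $\rho$ alone, even for non-normal $\Astar$.

\begin{prop}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain true when $\tau^2/(1-\gamma^2)$ is replaced by $1/(1-\rho^2)$ in \eqref{eq:r}.
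\end{prop}

\begin{proof}
We first show that
\begin{equation}
\label{eq:sum}
\sum_{j\ge1}\|\Astar^j\sscov\|_F^2 \le \frac{d^2\|\sscov\|^2}{1-\rho^2} .
\end{equation}
We may assume $\sscov\succ0$, since otherwise we can replace $\Sigma_w$ by $\Sigma_w + \eta I$ and let $\eta\downarrow0$ in each partial sum. The matrix $B = \sscov^{-1/2}\Astar\sscov^{1/2}$ has spectral radius $\rho$, and $\Astar\sscov\Astar^\top \preceq \sscov$ gives $BB^\top \preceq I$. For complex $z$ with $|z|=1$, put $R = (I-zB)^{-1}$ and consider the classical Poisson kernel of this contraction \cite{nagy}:
\[
P(z) := I + \sum_{j\ge1}\left(z^jB^j + \bar z^{\,j}(B^\top)^j\right) = R + R^* - I = R\,(I - BB^\top)\,R^* \succeq 0 .
\]
A positive semidefinite matrix satisfies $\|P\|_F^2 \le (\tr P)^2$. Average this over the unit circle with Parseval's identity, and use $|\tr B^j| \le d\rho^j$:
\[
d + 2\sum_{j\ge1}\|B^j\|_F^2 \le d^2 + 2\sum_{j\ge1}(\tr B^j)^2 \le \frac{2d^2}{1-\rho^2} .
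\]
Since $\Astar^j\sscov = \sscov^{1/2}B^j\sscov^{1/2}$, this proves \eqref{eq:sum}.

For $s\ne t$ and any matrix $C$, conditioning on $x_t$ and then diagonalizing $C^\top C$ gives
\[
\EE(x_s^\top Cx_t)^4 = 3\,\EE\|Cx_t\|^4 \le 9\|C\|_F^4 .
\]
In Appendix~\ref{app:thm} we may therefore take $\kappa_0 = \sigma_\epsilon^2 + \mu^{1/4}\|\sscov\|$ and $\kappa_j = \sqrt3\,\|\Astar^{|j|}\sscov\|_F$ for $j\ne0$. By \eqref{eq:sum},
\[
V \le 2\sigma_\epsilon^4 + 21\,d^2\|\sscov\|^2 + \frac{6\,d^2\|\sscov\|^2}{1-\rho^2}
\le 27\left[\sigma_\epsilon^4 + \frac{d^2\|\sscov\|^2}{1-\rho^2}\right].
\]
As $2048\cdot11\cdot27 \le c$, the rest of Appendices~\ref{app:thm} and~\ref{app:cor} applies without change.
\end{proof}

\end{document}
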